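# One generic load and one scalar observation identify finite-dimensional models of random fields with diffuse anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population of specimens is described by a matrix-valued random field $\mathbf K$, the coefficient of the equation $-\operatorname{div}(\mathbf K\nabla u)=f$ in dimension $d\ge2$. Every specimen receives the same interior load $f$, and only the compliance $\langle f,u\rangle$ is recorded. We prove that, for all loads outside a meagre and Gaussian-null set, the law of this one number determines the law of $\mathbf K$ within any given countable union of finite-dimensional, Hölder-parametrized models. The number of parameters is unrestricted. The fields must have bounded measurable samples, a common positive lower bound, and diffuse anisotropy: at almost every point, the law of $\mathbf K(x)/\operatorname{tr}\mathbf K(x)$ has no atom. The main step shows that the loads which fail to separate two such laws form a set of infinite codimension. The result applies to the polynomial chaos classes of Nouy and Soize when their pointwise covariance is nonsingular. For the square type with its standard diagonal function, one load works for all chaos orders and germ dimensions at once. For the exponential type, we require chaos degree at most two or a density for the Karhunen–Loève coordinates.

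### Notations

Boldface letters denote random quantities, and $E$ is the expectation.

$\mathbb M_d^S$: real symmetric $d\times d$ matrices, with identity $I$.

$\mathbb V_m(\mathbb R^N)$: Stiefel manifold of real $N\times m$ matrices with orthonormal columns.

$S^{d-1}$, $\mathbb D$: unit sphere of $\mathbb R^d$, open unit disc of $\mathbb C$.

$|\sigma|$: variation of a signed or complex measure $\sigma$. Such measures are always finite and Borel.

$\|f\|$: norm of $H^{-1}(D)$, dual to the norm $\|\nabla v\|_{L^2}$ of $H^1_0(D)$.

## 1. Introduction

The properties of a heterogeneous material vary from one specimen to the next, and an experiment usually returns only a few numbers for each specimen. The statistical inverse problem is to recover the law of the coefficient field from the law of these numbers. A realistic model has far more parameters than the experiment has sensors, and no individual specimen can be reconstructed. The first question is therefore whether the data determine the model, and how many loads and sensors this takes.

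For the representation of the field, a standard approach combines a Karhunen–Loève expansion with a polynomial chaos expansion [11], whose coefficients are then fitted to data [9, 19]. Nouy and Soize [16] built on it a general class of positive-definite matrix-valued fields, parametrized by a Stiefel manifold. They gave an identification procedure for a low-dimensional observation vector and analysed the forward problem. They did not address whether the law of the observation determines the law of the field.

Inverse problems for probability laws are studied in [14, 22]. Cârstea [7] obtains uniqueness from the law of the whole Dirichlet-to-Neumann map and, for some finite-dimensional models, from the whole averaged Green operator. Both kinds of data involve infinitely many loads. For linear observations, one random projection distinguishes two fixed laws under a moment condition [8]. It cannot in general identify a model: one projection of a Gaussian vector reveals only one mean and one variance.

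For deterministic unknowns with $\nu$ parameters, $2\nu+1$ generic measurements suffice in many settings [1, 17, 20]. Alberti, Sanna and Santacesaria [2] recently showed that these measurements can come from a single random experiment. Their number necessarily grows with $\nu$, by invariance of domain.

We show that one scalar observation is enough when the anisotropy of the material is random. Throughout, $d\ge2$, and the fields have bounded samples, a common positive lower bound and diffuse anisotropy (Definition 1). The results are the following.

1. The loads under which two different laws give the same compliance distribution form a set of infinite codimension (Theorem 1, Section 3).
2. For a generic load, the compliance distribution identifies every member of a given countable union of finite-dimensional Hölder models (Theorem 2, Section 4.1). A generic linear sensor can replace the compliance. A load confined to a subdomain identifies the law on that subdomain.
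3. This applies to the classes of [16], with the restrictions stated in the abstract (Theorem 3, Section 4.2).

For the first result, concentrated oscillating loads isolate the functions $1/(\theta\cdot K(x)\theta)$, in the manner of boundary determination [13]. When $\theta$ turns in a plane, these functions form a Poisson kernel, whose pole is the Beltrami coefficient familiar from planar anisotropic problems [21]. The Hessians of the moments of the observation then contain Toeplitz moment matrices. These have infinite rank by a theorem of Luecking [15]. We pass from rank to codimension through singular loci, following an idea of Birch [4] that is also central in [3].

The second result combines the first with a dimension count of the kind used in [2, 17, 20]. For the third, the Stiefel constraint guarantees diffuse anisotropy at every parameter value. Section 4.3 treats estimation, and Section 4.4 shows that neither diffuse anisotropy nor finite dimensionality can simply be dropped.

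## 2. Stochastic boundary value problem and diffuse anisotropy

### 2.1. Admissible fields and observations

Let $D\subset\mathbb R^d$, $d\ge2$, be bounded and open, let $\omega\subset D$ be open and nonempty, and fix $\alpha>0$. Let $\mathbb K$ be the set of $K\in L^\infty(D;\mathbb M_d^S)$ with $K\ge\alpha I$ almost everywhere. It is a Borel subset of $L^2(D;\mathbb M_d^S)$, and a *law* is a probability measure on it. No common upper bound and no moments are assumed. For a measure $\sigma$ on $\mathbb K$, we write $\sigma|_\omega$ for its image under $K\mapsto K|_\omega$.

For $f\in H^{-1}(D)$, let $u_K^f\in H_0^1(D)$ solve $-\operatorname{div}(K\nabla u)=f$. The reading of a sensor $g\in H^{-1}(D)$ and the compliance are
$$
b_K(f,g)=\langle g,u_K^f\rangle,\qquad c_f(K)=b_K(f,f).
$$
The form $b_K$ is symmetric, and
$$
b_K(f,g)-b_{K'}(f,g)=\int_D\nabla u_{K'}^g\cdot(K'-K)\nabla u_K^f\,dx .
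$$
Hence $K\mapsto b_K(f,g)$ is $L^2$-continuous on $L^\infty$-bounded sets, and so is Borel. Moreover,
$$
|b_K(f,g)|\le\alpha^{-1}\|f\|\|g\|,\qquad
|b_K(f,g)-b_{K'}(f,g)|\le C_\alpha\min\{1,\|K-K'\|_\infty\}\|f\|\|g\|. \tag{1}
$$

Loads and sensors are taken in the closure $H$ of $C_c^\infty(\omega)$ in $H^{-1}(D)$. For a signed measure $\sigma$ on $\mathbb K$, put
$$
p_k^\sigma(f)=\int c_f(K)^k\,d\sigma(K),\qquad k\ge1 .
$$
This is a continuous homogeneous polynomial of degree $2k$ on $H$. In the proofs we extend $b_K$ bilinearly, without conjugation, to complex loads.

### 2.2. Diffuse anisotropy and plane sections

Define $K(x)$ as the limit of the averages of $K$ over balls centred at $x$, and as $\alpha I$ if there is no limit. This is jointly Borel in $(x,K)$.

**Definition 1.** A measure $\sigma$ on $\mathbb K$ has *diffuse anisotropy* if, for almost every $x\in\omega$,
$$
|\sigma|\{K:\ K(x)\in\mathbb RB\}=0\qquad\text{for every }B\in\mathbb M_d^S .
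$$

This property is preserved by linear combinations and by limits in total variation. Put
$$
s_K(x,\theta)=\frac1{\theta\cdot K(x)\theta}\in(0,1/\alpha],\qquad \theta\in S^{d-1}.
$$

A *plane section* is a pair $(x,e)$ with $x\in\omega$ and $e=(e_1,e_2)\in\mathbb V_2(\mathbb R^d)$. With $M=e^TK(x)e$, it defines two functions of $K$:
$$
r=(\det M)^{-1/2},\qquad z=\frac{M_{22}-M_{11}-2iM_{12}}{\operatorname{tr}M+2\sqrt{\det M}} .
$$
The pair $(r,z)$ lies in $X=(0,1/\alpha]\times\mathbb D$. For $\theta(t)=e_1\cos t+e_2\sin t$, direct computation gives
$$
1-|z|^2=\frac{4\sqrt{\det M}}{\operatorname{tr}M+2\sqrt{\det M}},\qquad
|1-ze^{-2it}|^2=\frac{4\,\theta(t)\cdot K(x)\theta(t)}{\operatorname{tr}M+2\sqrt{\det M}} .
$$
Thus $s_K$ is a multiple of the Poisson kernel, and its Fourier coefficients are explicit:
$$
s_K(x,\theta(t))=r\,\frac{1-|z|^2}{|1-ze^{-2it}|^2},\qquad
rz^a=\frac1\pi\int_0^\pi e^{2iat}s_K(x,\theta(t))\,dt\quad(a\ge0). \tag{2}
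$$
In particular, two matrices $M$ have the same $z$ exactly when they are proportional.

**Lemma 1.** *Let $\sigma$ have diffuse anisotropy and $\sigma|_\omega\ne0$. There are plane sections $(x_l,e^l)$, $1\le l\le L$, with coordinates $(r_l,z_l)$, such that:*

*(i) each $x_l$ is a Lebesgue point of $|\sigma|$-almost every $K$;*

*(ii) $|\sigma|\{z_l=\zeta\}=0$ for all $l$ and all $\zeta\in\mathbb D$;*

*(iii) the image of $\sigma$ in $X^L$ under $(r_l,z_l)_{l\le L}$ is nonzero.*

*Proof.* Almost every point satisfies (i), by the Lebesgue differentiation theorem and Fubini's theorem.

Let $B,B'$ be positive definite and not proportional. The ratio $\theta\cdot B\theta/\theta\cdot B'\theta$ is then nonconstant on some plane. Proportionality of $e^TBe$ and $e^TB'e$ is an algebraic condition on $e$. For $d\ge3$ the manifold $\mathbb V_2(\mathbb R^d)$ is connected, so the condition holds only on a null set. For $d=2$ it never holds.

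For almost every $x$, the matrices $K(x)$ and $K'(x)$ are non-proportional for $|\sigma|\otimes|\sigma|$-almost every $(K,K')$. By Fubini's theorem, almost every section therefore satisfies
$$
(|\sigma|\otimes|\sigma|)\{z(K)=z(K')\}=0,
$$
which implies (ii).

Suppose that (iii) fails for all finite families of sections satisfying (i) and (ii). Then $\sigma(\mathbb K)=0$ and, by (2),
$$
\int\prod_{l=1}^L s_K(x_l,\theta_l)\,d\sigma(K)=0
$$
for every $L$ and almost all $(x_l,\theta_l)_{l\le L}$. For each $\Phi\in L^2(\omega\times S^{d-1})$, all moments of the bounded function $K\mapsto\langle s_K,\Phi\rangle$ then vanish. The image of $\sigma$ under $K\mapsto s_K$ has zero Fourier transform, so it is zero. The map $K|_\omega\mapsto s_K$ is Borel and injective, hence has a Borel inverse on its range by the Lusin–Souslin theorem. This gives $\sigma|_\omega=0$, a contradiction. ∎

### 2.3. Concentrated loads

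**Lemma 2.** *Let $(x_i,\theta_i)\in\omega\times S^{d-1}$, $i=1,2,\dots$, be a finite list, with repetitions allowed. There are real loads $f_{i,n}\in C_c^\infty(\omega)$, bounded in $H$, such that*
$$
\lim_{n\to\infty}b_K(f_{i,n},f_{j,n})=\delta_{ij}\,s_K(x_i,\theta_i)
$$
*for every $K\in\mathbb K$ of which all the $x_i$ are Lebesgue points.*

*Proof.* Consider first one pair $(x_0,\theta)$. Take $\chi\in C_c^\infty(\mathbb R^d)$ with $\int\chi^2=2$, and for small $\delta>0$ set
$$
v_\delta(x)=\delta^{2-d/2}\chi\Big(\frac{x-x_0}\delta\Big)\sin(\delta^{-2}\theta\cdot x),\qquad f_\delta=-\Delta v_\delta .
$$
Then $|\nabla v_\delta|\le C\delta^{-d/2}$ and $\|f_\delta\|=\|\nabla v_\delta\|_{L^2}\to1$. The component of $\nabla v_\delta$ orthogonal to $\theta$ is $O(\delta)$ in $L^2$. Since $K$ is bounded and $x_0$ is a Lebesgue point, $(K-K(x_0))\nabla v_\delta\to0$ in $L^2$.

Put $\kappa=\theta\cdot K(x_0)\theta$, and choose a constant skew-symmetric matrix $A$ with $A\theta=K(x_0)\theta-\kappa\theta$. Then
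$$
K\nabla v_\delta=\kappa\nabla v_\delta+A\nabla v_\delta+o(1)\quad\text{in }L^2 .
$$
Since $\operatorname{div}(A\nabla v_\delta)=0$, it follows that $u_K^{f_\delta}=\kappa^{-1}v_\delta+o(1)$ in $H_0^1(D)$.

For the $i$-th pair use $\delta=n^{-i}$, and call the resulting functions $v_{i,n}$ and $f_{i,n}$. We obtain
$$
b_K(f_{i,n},f_{j,n})=s_K(x_i,\theta_i)\int_D\nabla v_{i,n}\cdot\nabla v_{j,n}\,dx+o(1).
$$
The integral tends to $1$ if $i=j$, and is $O(n^{-|i-j|d/2})$ otherwise. ∎

## 3. The loads that fail to separate two laws

### 3.1. Algebraic tools

We use the following standard facts about complex algebraic sets in finite dimension [12].

- **(A1)** An algebraic cone has codimension at least $J$ if and only if some $J$-dimensional linear subspace meets it only at $0$.
- **(A2)** Let $q_i$ be polynomials of degree at most $d_i$, where $d_i\ge1$, and let $q_i^{\rm top}$ be their homogeneous parts of degree $d_i$. Then $\dim\{q_i=0\ \forall i\}\le\dim\{q_i^{\rm top}=0\ \forall i\}$.
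- **(A3)** For finitely many forms of given positive degrees, having no common zero other than $0$ is a Zariski-open condition on the coefficients. In particular, it survives small perturbations.
- **(A4)** Every family of polynomials has the same zeros as some finite subfamily. Every increasing sequence of Zariski-open sets is stationary.
- **(A5)** If all fibres of a morphism $Y\to Y'$ have dimension at most $a$, then $\dim Y\le a+\dim Y'$.

We say that a complex space $F$ of bounded functions *detects* a complex measure $\sigma$ if, for each $\varphi\in F\setminus\{0\}$, there is $k\ge1$ with $\int\varphi^k\,d\sigma\ne0$. When $F$ is finite-dimensional, finitely many exponents suffice, by (A4).

Let $V_n$ be the complex span of the functions $rz^a$ and $r\bar z^a$, $0\le a\le n$, on $X$. Let $V=\bigcup_nV_n$.

### 3.2. One plane section

The next lemma is the atomless case of Luecking's theorem [15]. We recall his argument.

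**Lemma 3.** *If $\tau$ is a nonzero complex measure on $\mathbb D$ without atoms, the matrix $\big(\int z^a\bar z^b\,d\tau\big)_{a,b\ge0}$ has infinite rank.*

*Proof.* Suppose that all minors of size $n$ vanish. They equal
$$
\frac1{n!}\int\det(z_j^{a_i})\,\overline{\det(z_j^{b_i})}\;d\tau^{\otimes n}.
$$
Let $\Delta$ be the Vandermonde determinant. The determinants $\det(z_j^{a_i})$ span the products of $\Delta$ with symmetric polynomials. So the symmetric measure $|\Delta|^2\tau^{\otimes n}$ annihilates $P\bar Q$ for all symmetric polynomials $P,Q$. By the Stone–Weierstrass theorem on the quotient of $\overline{\mathbb D}^n$ by permutations, this measure is zero. As $\tau$ has no atoms, $\Delta\ne0$ almost everywhere for $|\tau|^{\otimes n}$. Hence $\tau=0$, a contradiction. ∎

**Proposition 1.** *Let $\sigma\neq0$ be a complex measure on $X$ with $|\sigma|\{z=\zeta\}=0$ for every $\zeta$. For every $J\ge1$, some $J$-dimensional subspace of $V$ detects $\sigma$.*

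*Proof.* Let $\tau_k$ be the $z$-marginal of $r^k\sigma$. It has no atoms. If $\tau_k=0$ for all $k\ge k'$, then $r^{k'}\sigma$ annihilates all polynomials in $r,z,\bar z$, which forces $\sigma=0$. We can therefore fix $2\le k_1<\dots<k_J$ with $\tau_{k_j}\ne0$. Put
$$
q_j(\varphi)=\int\varphi^{k_j}\,d\sigma,\qquad F_0=\{rP(z):\ \deg P<2J\}.
$$
The space $F_0$ has dimension $2J$.

*Step 1: the Hessians have large rank on $F_0$.* At $\varphi=rP(z)\ne0$,
$$
\nabla^2q_j(\varphi)(rz^a,r\bar z^b)=k_j(k_j-1)\int z^a\bar z^b\,P(z)^{k_j-2}\,d\tau_{k_j}.
$$
The measure $P^{k_j-2}\tau_{k_j}$ has no atoms, and it is nonzero because $P$ has finitely many zeros. By Lemma 3, the rank of this Hessian on $V_n$ tends to infinity with $n$.

Rank is lower semicontinuous, and the unit sphere of $F_0$ is compact. So there is $n\ge2J$ such that each $q_j|_{V_n}$ has a Hessian of rank at least $2J$ at every point of $F_0\setminus\{0\}$. From now on we work in this $V_n$.

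*Step 2: each cone $\{\nabla q_j=0\}$ has codimension at least $2J$.* Suppose that it has an irreducible component $Y$ of smaller codimension. At a smooth point of $Y$, the tangent space lies in the kernel of $\nabla^2q_j$. Thus the Hessian has rank less than $2J$ there, and by continuity on all of $Y$. But $Y$ is a cone, so it meets $F_0\setminus\{0\}$ by (A1). This contradicts Step 1.

*Step 3: the cone $\{q_1=\dots=q_J=0\}$ has codimension at least $J$.* Let $t\in\mathbb C^J\setminus\{0\}$, and let $j$ be the largest index with $t_j\ne0$. The degrees are distinct, so the top part of $\sum_it_i\nabla q_i$ is $t_j\nabla q_j$. By (A2) and Step 2, the zero set of $\sum_it_i\nabla q_i$ has codimension at least $2J$.

Now let $t$ range over projective space, which has dimension $J-1$. By (A5), the set where $\nabla q_1,\dots,\nabla q_J$ are linearly dependent has codimension at least $J+1$.

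Suppose that $\{q_1=\dots=q_J=0\}$ had a component of codimension less than $J$. At its smooth points, the $J$ gradients would lie in a conormal space of dimension less than $J$, and so would be dependent. This contradicts the preceding bound. Fact (A1) now gives the required subspace. ∎

### 3.3. Several plane sections

Two laws may have the same one-point marginals, so we need a joint version. Let $V^L$ be the space of functions $\sum_{l\le L}\varphi_l(r_l,z_l)$ on $X^L$, with $\varphi_l\in V$. This sum is direct, since each $\varphi_l$ tends to $0$ with $r_l$.

**Proposition 2.** *Let $\sigma\ne0$ be a complex measure on $X^L$ with $|\sigma|\{z_l=\zeta\}=0$ for all $l$ and $\zeta$. For every $J\ge1$, some $J$-dimensional subspace of $V^L$ detects $\sigma$.*

*Proof.* We use induction on $L$. The case $L=1$ is Proposition 1. For $L>1$, write $X^L=X\times X^{L-1}$. Since rectangles determine a measure, there is a Borel set $A\subset X$ such that $\sigma'=\sigma(A\times\cdot)$ is nonzero. By induction, a $J$-dimensional space $F'\subset V^{L-1}$ detects $\sigma'$, with exponents at most some $k_0$.

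For $\psi\in F'$ and $0\le j\le k_0$, let $\sigma_{\psi,j}$ be the marginal of $\psi^j\sigma$ on the first factor. Its variation gives no mass to any set $\{z=\zeta\}$. Let $O_{j,n}$ be the set of $\psi\in F'$ for which some $J$-dimensional subspace of $V_n$ detects $\sigma_{\psi,j}$.

The moments of $\sigma_{\psi,j}$ are polynomials in $\psi$, so $O_{j,n}$ is Zariski open by (A3). These sets increase with $n$, and their union is $\{\psi:\sigma_{\psi,j}\ne0\}$ by Proposition 1. By (A4), there is one $n$ such that
$$
O_{j,n}=\{\psi\in F':\ \sigma_{\psi,j}\ne0\}\qquad(0\le j\le k_0). \tag{3}
$$

Consider the cone
$$
Z=\Big\{(\varphi,\psi)\in V_n\times F':\ \int(\varphi+\psi)^k\,d\sigma=0\text{ for all }k\ge1\Big\}.
$$
Fix $\psi\ne0$. For some $j\le k_0$ we have $\sigma_{\psi,j}(A)=\int\psi^j\,d\sigma'\ne0$. Take the least $j\ge0$ with $\sigma_{\psi,j}\ne0$. For every $k\ge1$,
$$
\int(\varphi+\psi)^{k+j}\,d\sigma=\binom{k+j}{j}\int\varphi^k\,d\sigma_{\psi,j}+\text{terms of degree less than $k$ in }\varphi .
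$$
By (3), (A1) and (A2), the fibre of $Z$ over $\psi$ has dimension at most $\dim V_n-J$.

By (A5), the part of $Z$ over $F'\setminus\{0\}$ has dimension at most $\dim V_n$. The fibre over $0$ satisfies the same bound. Thus $Z$ has codimension at least $J$ in $V_n\times F'$, and (A1) concludes the proof. ∎

### 3.4. Infinite codimension

**Theorem 1.** *Let $\sigma$ be a signed measure on $\mathbb K$ with diffuse anisotropy and $\sigma|_\omega\ne0$. For every $J\ge1$, there are real loads $f_1,\dots,f_J\in C_c^\infty(\omega)$ and an integer $k_0$ such that*
$$
t\in\mathbb C^J,\quad p_k^\sigma\Big(\sum_jt_jf_j\Big)=0\ \ (1\le k\le k_0)\quad\Longrightarrow\quad t=0. \tag{4}
$$
*Consequently, every translate in $H$ of the $J$-dimensional space $\operatorname{span}(f_1,\dots,f_J)$ contains only finitely many common zeros of $p_1^\sigma,\dots,p_{k_0}^\sigma$.*

When $\sigma$ is the difference of two laws, these zeros include all loads under which the two compliance distributions agree.

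*Proof.* Apply Proposition 2 to the image measure given by Lemma 1. We obtain functions $\varphi_1,\dots,\varphi_J$ of $K$ and an integer $k_0$ such that the forms
$$
t\longmapsto\int\Big(\sum_jt_j\varphi_j\Big)^kd\sigma,\qquad 1\le k\le k_0, \tag{5}
$$
have no common zero other than $0$.

By (2), each $\varphi_j$ is a finite sum of integrals of $s_K(x_l,\cdot)$ over half circles, against continuous weights. The Riemann sums converge for every $K$ and are uniformly bounded. By dominated convergence and (A3), we may therefore assume that
$$
\varphi_j(K)=\sum_{i\in I_j}a_i\,s_K(x_i,\theta_i).
$$
Here the $I_j$ are disjoint finite index sets, $a_i\in\mathbb C$, and each $x_i$ is one of the points of Lemma 1.

Take the loads of Lemma 2, choose complex square roots, and put $g_{j,n}=\sum_{i\in I_j}\sqrt{a_i}\,f_{i,n}$. Then
$$
b_K(g_{j,n},g_{j',n})\longrightarrow\delta_{jj'}\varphi_j(K)
$$
for $|\sigma|$-almost every $K$, with a uniform bound from (1). Hence the coefficients of $p_k^\sigma(\sum_jt_jg_{j,n})$ converge to those of the form (5) evaluated at $(t_1^2,\dots,t_J^2)$. By (A3), property (4) holds for the complex loads $g_{j,n}$ when $n$ is large.

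Fix such an $n$, and let $F$ be the real span of the real and imaginary parts of these loads. The $J$-tuples in the complexification of $F$ that satisfy (4) form a nonempty Zariski-open set. Real tuples are Zariski dense, so this set contains one.

Property (4) forces the $f_j$ to be linearly independent. Finally, for any $f_0\in H$, the part of degree $2k$ of $t\mapsto p_k^\sigma(f_0+\sum_jt_jf_j)$ is $p_k^\sigma(\sum_jt_jf_j)$. The last assertion follows from (A2). ∎

## 4. Identification from one scalar observation

### 4.1. Finite-dimensional models

Call a subset of a separable Hilbert space *negligible* if it is contained in a countable union of closed sets, each of which is null for every Gaussian measure of full support. Negligible sets are meagre. The space $H$ carries Gaussian measures of full support whose samples are smooth, given by rapidly convergent random series of test functions. A negligible set is therefore avoided almost surely by such a smooth random load.

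**Proposition 3.** *Let $\mathcal W\subset\mathbb R^\nu$ be compact. For $w\in\mathcal W$, let $\sigma_w$ be a signed measure with diffuse anisotropy and $\sigma_w|_\omega\ne0$. Suppose that there is $\beta\in(0,1]$ such that, for every $k$ and all $f_i,g_i\in H$,*
$$
\Big|\int\prod_{i=1}^kb_K(f_i,g_i)\,d(\sigma_w-\sigma_{w'})\Big|\le C_k|w-w'|^\beta\prod_{i=1}^k\|f_i\|\|g_i\|. \tag{6}
$$
*Then the set*
$$
\mathcal N=\{f\in H:\ \text{there is }w\in\mathcal W\text{ with }p_k^{\sigma_w}(f)=0\text{ for all }k\ge1\}
$$
*is negligible. The same holds in $H\times H$, with $\int b_K(f,g)^k\,d\sigma_w$ in place of $p_k^{\sigma_w}(f)$.*

*Proof.* The set $\mathcal N$ is closed, by continuity and compactness. Fix a Gaussian measure $\gamma$ of full support, an integer $J>\nu/\beta$, and $w_0\in\mathcal W$. Theorem 1 provides $f_1,\dots,f_J$ and $k_0$ for $\sigma_{w_0}$.

By (A3), we may move the $f_j$ into the Cameron–Martin space of $\gamma$, which is dense in $H$. Property (4) then holds for all $w$ near $w_0$. After taking a finite cover, we may assume that it holds on all of $\mathcal W$.

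Fix $f_0\in H$, and let $a(w)$ be the coefficient vector of the polynomial system
$$
p_k^{\sigma_w}\Big(f_0+\sum_jt_jf_j\Big)=0,\qquad 1\le k\le k_0,\quad t\in\mathbb R^J. \tag{7}
$$
This system has finitely many solutions, by (4) and (A2). By (6), the map $a$ is $\beta$-Hölder, so $a(\mathcal W)$ has Hausdorff dimension at most $\nu/\beta$.

Consider all real systems of these degrees that have finitely many real solutions. The pairs (coefficient vector, solution) form a semialgebraic set with finite fibres. By $C^1$ cell decomposition [10, Chapter 7], this set is a finite union of graphs of $C^1$ maps on $C^1$ submanifolds. Such maps are locally Lipschitz and do not increase Hausdorff dimension.

The solutions of (7), for all $w$ together, therefore form a set of dimension at most $\nu/\beta<J$. It is Lebesgue-null in $\mathbb R^J$. Integrating in $f_0$ gives
$$
\int_{\mathbb R^J}\gamma\Big(\mathcal N-\sum_jt_jf_j\Big)\,dt=0 .
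$$
So some translate of $\mathcal N$ by a Cameron–Martin vector is null. Such translations preserve null sets [5], hence $\gamma(\mathcal N)=0$.

For pairs, repeat the argument starting from the directions $(f_j,f_j)$. ∎

For two laws, put
$$
\rho(\mu,\mu')=\inf E\min\{1,\|\mathbf K-\mathbf K'\|_\infty\},
$$
where the infimum is over all couplings. This quantity is at most the total variation distance, and convergence for $\rho$ implies weak convergence of laws on $L^2$.

A *Hölder model* is a family of laws $(\mu_w)_{w\in\mathcal W}$, with $\mathcal W\subset\mathbb R^\nu$ compact, such that $\rho(\mu_w,\mu_{w'})\le C|w-w'|^\beta$ for some $C$ and some $\beta\in(0,1]$. The fields themselves may depend on infinitely many random variables.

**Theorem 2.** *Let $\mathfrak M$ be a countable union of Hölder models, with arbitrary $\nu$ and $\beta$, all of whose laws have diffuse anisotropy. For every $f\in H$ outside a negligible set, and for all $\mu,\mu'\in\mathfrak M$,*
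$$
c_f\text{ has the same law under }\mu\text{ and }\mu'\quad\Longrightarrow\quad\mu|_\omega=\mu'|_\omega .
$$
*The same holds for the observation $b_K(f,g)$, for every $(f,g)$ outside a negligible subset of $H\times H$.*

*Proof.* Take two of the models, $(\mu_w)$ and $(\mu'_{w'})$, possibly equal. The pairs $(w,w')$ with $\mu_w|_\omega\ne\mu'_{w'}|_\omega$ form a relatively open set, which is a countable union of compact sets. On each of these, the measures $\mu_w-\mu'_{w'}$ satisfy (6), by (1), with the smaller of the two exponents. Apply Proposition 3 and take the countable union of the exceptional sets. ∎

### 4.2. Polynomial chaos classes

We recall the construction of [16]. Fix $\varepsilon>0$ and a bounded measurable matrix field $\underline L$ with $\underline L^T\underline L\ge\alpha(1+1/\varepsilon)I$. Fix also numbers $\lambda_i>0$ and fields $G_0,G_1,\ldots\in L^\infty(D;\mathbb M_d^S)$.

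Let $\boldsymbol\Xi$ be a standard Gaussian vector in $\mathbb R^{N_g}$, and let $\Psi$ be a vector of $N$ distinct nonconstant normalized Hermite polynomials. For $y\in\mathbb V_m(\mathbb R^N)$, set
$$
\boldsymbol\eta=y^T\Psi(\boldsymbol\Xi),\qquad
\mathbf G=G_0+\sum_{i=1}^m\sqrt{\lambda_i}\,\boldsymbol\eta_iG_i,\qquad
\mathbf K=\frac{\underline L^T(\varepsilon I+\mathbf K_0)\underline L}{1+\varepsilon}. \tag{8}
$$
In the *exponential type*, $\mathbf K_0=\exp\mathbf G$. In the *square type*, $\mathbf K_0=\mathbf L^T\mathbf L$, where $\mathbf L$ is upper triangular, $\mathbf L_{ij}=\mathbf G_{ij}$ for $i<j$, and $\mathbf L_{jj}=\sqrt{h_j(\mathbf G_{jj})}$. We make two assumptions.

- **(C)** For some $m_0$ and almost every $x\in\omega$, the matrices $G_1(x),\dots,G_{m_0}(x)$ span $\mathbb M_d^S$. Thus $\mathbf G(x)$ has a nonsingular covariance when $m\ge m_0$.
- **(H)** For the square type, each $h_j:\mathbb R\to(0,\infty)$ is strictly increasing and $C^1$, with a derivative of polynomial growth. Moreover, $h_1$ is real analytic and not algebraic.

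The standard choice in [16, 18] satisfies (H). Up to scalings it is $h=F^{-1}\circ\Phi$, where $\Phi$ is the normal distribution function and $F$ is a gamma distribution function. It is analytic and decays faster than any power at $-\infty$, so it is not algebraic. Also $h'(t)\le C(1+|t|)$, as follows from
$$
h'=\frac{\Phi'}{\Phi}\cdot\frac{F}{F'}\circ h=\frac{\Phi'}{1-\Phi}\cdot\frac{1-F}{F'}\circ h,
$$
using the first expression for $t\le0$ and the second for $t\ge0$.

**Lemma 4.** *Under (C) and (H), every field (8) with $m\ge m_0$ has diffuse anisotropy.*

*Proof.* Fix $x$ as in (C), and let $\ell$ be a nonzero linear form on $\mathbb M_d^S$. By the Stiefel constraint, $\ell(\mathbf G(x))$ has variance $\sum_i\lambda_i\ell(G_i(x))^2>0$. It is therefore a nonconstant polynomial in $\boldsymbol\Xi$, and vanishes with probability zero.

It suffices to show that $\varepsilon I+\mathbf K_0(x)\in\mathbb RB$ has probability zero for each positive-definite $B$.

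In the exponential type, this event forces $\mathbf G(x)$ to commute with $B$, and to be scalar if $B$ is scalar. In either case $\mathbf G(x)$ lies in a fixed proper subspace, which has probability zero.

In the square type, the first row of $\mathbf K_0(x)$ gives
$$
\mathbf G_{12}(x)=\frac{B_{12}}{B_{11}}\,\phi(\mathbf G_{11}(x)),\qquad \phi=\frac{h_1+\varepsilon}{\sqrt{h_1}} .
$$
If this holds with positive probability, it holds for all values of $\boldsymbol\Xi$, by analyticity. Then $B_{12}\ne0$, since $\mathbf G_{12}(x)$ is nonconstant. Restrict to a line on which $\mathbf G_{11}(x)$ is nonconstant. Two polynomials in one variable are algebraically dependent, so $\phi$ is algebraic. Then so is $h_1$, contrary to (H). ∎

**Theorem 3.** *Assume (C) and (H). Let $\mathfrak M$ consist of the laws of the following fields (8), for all $m\ge m_0$ and all $N_g$, $\Psi$ and $y$:*

*(a) all fields of square type;*

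*(b) the fields of exponential type for which $\Psi$ has degree at most two;*

*(c) the fields of exponential type for which $\boldsymbol\eta$ has a density on $\mathbb R^m$.*

*For every $f\in H$ outside a negligible set, two laws in $\mathfrak M$ with the same compliance distribution agree on $\omega$. If they are of the same type and the $G_i|_\omega$, $i\ge1$, are linearly independent, they agree on $D$. The same holds for the observation $b_K(f,g)$, outside a negligible set of pairs.*

*Proof.* By Lemma 4 and Theorem 2, the first assertion follows once $\mathfrak M$ is shown to be a countable union of Hölder models. Fix $m$, $N_g$ and $\Psi$, and couple the fields for $y$ and $y'$ through the same germ.

(a) The inequality $|\sqrt a-\sqrt b|\le|a-b|^{1/2}$ and (H) give
$$
\|\mathbf K_y-\mathbf K_{y'}\|_\infty\le C(1+|\boldsymbol\Xi|)^C|y-y'|^{1/2}.
$$
Taking expectations gives the Hölder bound with $\beta=1/2$.

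(b) From $\|e^A-e^B\|\le e^{\max(\|A\|,\|B\|)}\|A-B\|$ we get
$$
\|\mathbf K_y-\mathbf K_{y'}\|_\infty\le Ce^{C|\boldsymbol\Xi|^2}|y-y'| .
$$
Now use $\min\{1,t\}\le t^\beta$, with $\beta\in(0,1]$ and $C\beta<1/2$.

(c) Let $\Gamma_y$ be the Gram matrix of the gradients of the $\boldsymbol\eta_i$ with respect to $\boldsymbol\Xi$. If $\boldsymbol\eta$ has a density, then $E\det\Gamma_y>0$ by Sard's theorem, and the converse also holds. So it suffices to consider the compact sets $\{y:E\det\Gamma_y\ge1/j\}$.

We use a theorem of Bogachev, Kosov and Zelenov [6]. It concerns $\mathbb R^m$-valued polynomials of a Gaussian vector whose degrees and variances are bounded above and whose $E\det\Gamma$ is bounded below by a positive constant. For two such polynomials, the total variation distance between their laws is at most $CW_1^\beta$. Here $W_1$ is the Kantorovich distance, and $C,\beta>0$ depend only on $m$ and these bounds. In our case $W_1\le E|\boldsymbol\eta_y-\boldsymbol\eta_{y'}|\le|y-y'|$, which gives the Hölder bound.

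For the second assertion, pad the shorter vector $\boldsymbol\eta$ with zeros. For either type, $\eta\mapsto K|_\omega$ is continuous and injective. The law on $\omega$ thus determines the law of $\boldsymbol\eta$, and hence the law on $D$. ∎

The identified object is the law of the field. The matrix $y$ cannot be identified in general, since a rotation of the germ leaves the law unchanged.

### 4.3. Estimation from independent specimens

Suppose that the compliances of $n$ independent specimens with law $\mu_w$ are recorded.

**Proposition 4.** *Let $(\mu_w)_{w\in\mathcal W}$ be a Hölder model with diffuse anisotropy. The following hold for every $f$ outside a negligible set.*

*(i) Let $\hat w_n$ minimize the $W_1$ distance between the empirical and the predicted compliance distributions. Then $\mu_{\hat w_n}|_\omega\to\mu_w|_\omega$ weakly, almost surely.*

*(ii) Suppose that the model extends to a neighbourhood of $\mathcal W$ as a family with diffuse anisotropy that is $C^2$ in total variation. Suppose also that $w\mapsto\mu_w|_\omega$ is injective and has an injective differential. Then there are $k_0$ and $C$ such that*
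$$
|w-w'|\le C\max_{k\le k_0}|p_k^{\mu_w}(f)-p_k^{\mu_{w'}}(f)|\qquad(w,w'\in\mathcal W). \tag{9}
$$
*A least-squares fit of the first $k_0$ moments then has mean square error $O(1/n)$, uniformly on $\mathcal W$.*

*Proof.* (i) The empirical distribution converges almost surely, and the predicted one is continuous in $w$, by (1). Every limit point of $\hat w_n$ therefore gives the true compliance distribution. Theorem 2 and compactness give the claim.

(ii) The directional derivatives $\partial_v\mu_w$, for $(w,v)\in\mathcal W\times S^{\nu-1}$, have diffuse anisotropy and nonzero restrictions to $\omega$. They are Lipschitz in total variation, so Proposition 3 applies to them. Take $f$ outside the resulting set and outside the set of Theorem 2.

If (9) fails for all $k_0$ and $C$, there are $w_j\ne w_j'$ whose first $j$ moments differ by less than $|w_j-w_j'|/j$. Pass to a subsequence along which $w_j$, $w_j'$ and the direction $v_j$ of $w_j-w_j'$ converge, with limits $w$, $w'$ and $v$. If $w\ne w'$, all moments agree, and so do the compliance distributions, which have bounded support. If $w=w'$, all moments of $\partial_v\mu_w$ vanish. Both cases contradict the choice of $f$.

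The empirical moments have variance $O(1/n)$ because $c_f$ is bounded. Together with (9), this gives the rate. ∎

Part (ii) applies, for example, to the shifted lognormal fields obtained from (8) by taking $\boldsymbol\eta$ Gaussian, with unknown mean and unknown nonsingular covariance in a compact set. One needs (C), $m\ge m_0$, and linear independence of the $G_i|_\omega$. The proof of Lemma 4 is unchanged.

### 4.4. Remarks about the hypotheses

**Diffuse anisotropy cannot be replaced by the absence of atoms.** Let $B_w\ge\alpha I$ run over a circle of constant matrices of equal trace, and let $\mathbf K_w=\mathbf aB_w$ with $\mathbf a$ uniform on $[1,2]$. These laws are distinct and have no atoms. However, $c_f(\mathbf K_w)=\mathbf a^{-1}c_f(B_w)$, and a continuous real function on a circle is never injective. No load identifies this model.

**No load identifies all laws with diffuse anisotropy.** Fix $f\ne0$. Let $\mathbf B$ be a spatially constant random matrix with diffuse anisotropy and $\alpha I\le\mathbf B\le2\alpha I$. The field
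$$
\mathbf K=\frac{c_f(\mathbf B)}{c_f(2\alpha I)}\,\mathbf B
$$
belongs to $\mathbb K$ and has the same anisotropy as $\mathbf B$. Its compliance equals $c_f(2\alpha I)$, whatever the law of $\mathbf B$.

**Known noise does not affect uniqueness.** Suppose that each record contains an independent additive error with a known law. The data then determine the characteristic function of the observation near $0$. Since the observation is bounded, this determines its law, and Theorems 2 and 3 still apply.

## 5. Conclusion

For fields with bounded samples, a common positive lower bound and diffuse anisotropy in dimension $d\ge2$, the number of sensors needed to identify a finite-dimensional Hölder model does not grow with the number of parameters. One generic interior load and one scalar observation suffice, even for countably many models at once. Under (C) and (H), this settles the identifiability of the law in the square-type class of [16] for all chaos orders and germ dimensions.

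The argument does not cover exponential-type fields of degree three or more whose Karhunen–Loève coordinates have no density. Theorem 1 applies to them, but we have not proved Hölder dependence on the parameters. Isotropic fields, boundary loads and the elasticity system are not covered either. Finally, we give no bound on the constants in (9), so the number of specimens needed in practice remains to be quantified.
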